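# The Accuracy to Which Anderson Acceleration with Truncated Gram–Schmidt Can Exploit Near Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson Acceleration with Truncated Gram–Schmidt, AATGS($m$), was designed to exploit symmetry or near symmetry with a small window $m$. We determine how far it can exploit near symmetry. The setting is a real linear system whose symmetric part is positive definite with condition number at most $\kappa$, and whose skew part has norm at most $\epsilon$. We assume exact arithmetic, $m\ge3$, a constant positive mixing parameter and no restarts. We prove that AATGS($m$) converges at essentially the Chebyshev rate until the relative residual is of order $\epsilon$, with constants independent of the dimension. This level is sharp when $\kappa$ is large compared with $m^2$. For $\kappa\ge100(2m+1)^2$, $a>1$ and $\epsilon\to0$, there are systems of order $3m+1$ on which the tolerance $\epsilon^a$ takes at least $(a-1-o(1))\frac{\kappa}{40m}\log\frac1\epsilon$ steps. The cause is a single lagged term, which also shows that AATGS($m$) is not equivalent to ORTHOMIN, ORTHODIR or DQGMRES. Changing one line of the algorithm removes this term and restores the Chebyshev rate for every fixed $a$.

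## 1. Introduction and Motivation

We study the iterative solution of a real linear system
$$f(x):=b-Ax=0 .\tag{1.1}$$
Anderson Acceleration (AA) [1] improves the iteration $x_{j+1}=x_j+\beta f(x_j)$ by a least-squares correction built from past differences of iterates and residuals. With unlimited memory it is essentially GMRES [19].

Tang, Xu, He, Saad and Xi [18] introduced a limited-memory variant, AATGS($m$), in which each new difference is orthogonalized against the $m-1$ preceding basis vectors. They proved that AATGS(3) reproduces the full-memory method when $A$ is symmetric. For a positive definite matrix of condition number $\kappa$, it therefore converges with the factor
$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Two matters remain open in [18]. The method is meant to benefit from *near* symmetry as well, but the rate is proved only under exact symmetry. The authors also ask whether limited-depth AATGS is equivalent to a truncated Krylov method such as ORTHOMIN, ORTHODIR or DQGMRES (see [17] for these methods).

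To measure near symmetry, fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal A(\epsilon)$ be the set of real square matrices, of any order, that satisfy
$$\mu I\preceq H:=\tfrac12(A+A^T)\preceq LI,\qquad \|A-H\|\le\epsilon .\tag{1.2}$$

Truncated methods have long been recommended for nearly symmetric systems on experimental grounds [2]. Their classical bounds [7] do not improve with the window, and examples in which a longer window does not help are given in [6]. Golub and Ye [8] analyze conjugate gradients with inexact preconditioning. Knyazev and Lashuk [12] show that variable preconditioning can reduce that method to steepest descent, although the variations they use are not small. Small perturbations of the Lanczos and conjugate gradient recurrences are covered by the theory of Paige [15] and Greenbaum [10], recently simplified by Chen [3]. That theory assumes that the perturbation is small relative to the current vectors. We will see that AATGS can violate this assumption however small $\epsilon$ is.

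For Anderson methods, Wei, Bao, Liu and Yang [20] give a local analysis of restarted short-term recurrences. Lerman and Zhang [13] characterize when ordinary windowed AA beats the contraction factor. We know of no earlier accelerated bound, or obstruction to one, for limited-depth AATGS on nonsymmetric matrices.

We prove the following for $m\ge3$ and constant $\beta>0$, in exact arithmetic and without restarts.

1. AATGS($m$) is ORTHOMIN($m-1$) with one additional lagged term. This term rules out all three proposed equivalences (Proposition 2.2).
2. On $\mathcal A(\epsilon)$, convergence is accelerated until the relative residual is $O(\epsilon)$. Without the lagged term, it is accelerated down to any fixed power of $\epsilon$ (Theorem 4.1).
3. Suppose that $\kappa\ge100(2m+1)^2$ and $\epsilon N^m$ is small. Then the relative residual can stay above $c\,\epsilon\,e^{-40mN/\kappa}$ for $N$ steps, with $c>0$ independent of $\epsilon$ and $N$ (Theorem 5.3).

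A relative residual of order $\epsilon$ is also what one obtains by discarding the skew part of $A$ and solving the symmetric correction equation. In the worst case, then, AATGS accelerates only to the accuracy at which the asymmetry could have been ignored.

Section 2 derives the residual recurrence, and Section 3 develops the tools used for both bounds. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes. All norms are Euclidean, and Table 1 lists the main symbols.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $f_j$ | $f(x_j)$ | $r_j$ | projected residual ($\bar f_j$ in [18]) |
| $q_j$ | basis vector | $d_j$ | $q_{j+1}$ before normalization |
| $z_j$ | lagged term | $\gamma_j$ | $(Ar_j,r_j)=(Hr_j,r_j)$ |

*Table 1. Notation.*

## 2. Limited-depth AATGS and truncated Krylov methods

### 2.1. The residual recurrence

We use the convention $q_i=u_i=0$ for $i\le0$.

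**Algorithm 1 (AATGS($m$), [18]).** Put $\bar x_0=x_0$, $r_0=f_0$ and $x_1=x_0+\beta r_0$. For $j=1,2,\dots$:

1. Set $u=x_j-x_{j-1}$ and $q=f_j-f_{j-1}$.
2. Orthonormalize $q$ against $q_{j-m+1},\dots,q_{j-1}$ to obtain $q_j$. Apply the same operations to $u$ and the $u_i$ to obtain $u_j$.
3. With sums over $j-m+1\le i\le j$, set $\bar x_j=x_j-\sum(f_j,q_i)u_i$ and $r_j=f_j-\sum(f_j,q_i)q_i$.
4. Stop if $r_j=0$. Otherwise set $x_{j+1}=\bar x_j+\beta r_j$.

For (1.1), induction gives $q_i=-Au_i$. Hence $r_j=b-A\bar x_j$ and
$$f_{j+1}=(I-\beta A)r_j,\qquad \|r_j\|\le\|f_j\|.\tag{2.1}$$
It therefore suffices to study $r_j$. By construction,
$$q_{j-m+1},\dots,q_j,\ r_j\quad\text{are mutually orthogonal.}\tag{2.2}$$
The signs of the $q_i$ play no role, and we ignore them.

**Lemma 2.1.** *Let $m\ge2$ and $A\in\mathcal A(\epsilon)$. Put $z_0=0$. While $r_j\ne0$, Algorithm 1 does not break down, and*
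$$\begin{aligned}
d_j&=Ar_j-\sum_{i=j-m+2}^{j}(Ar_j,q_i)q_i-z_j, & q_{j+1}&=d_j/\|d_j\|,\\
r_{j+1}&=(I-q_{j+1}q_{j+1}^T)(r_j-\beta z_j), & z_{j+1}&=(Ar_j,q_{j-m+2})\,q_{j-m+2}.
\end{aligned}\tag{2.3}$$

*Proof.* Let $P$ be the orthogonal projector onto the complement of $q_{j-m+2},\dots,q_j$. By (2.1) and (2.2), the component of $f_j$ along $q_{j-m+1}$ is $-\beta z_j$. Thus
$$Pf_j=r_j-\beta z_j,\qquad Pf_{j+1}=r_j-\beta PAr_j ,$$
and $P(f_{j+1}-f_j)=-\beta d_j$. This vector is nonzero because $(d_j,r_j)=\gamma_j>0$. Finally, $r_{j+1}=(I-q_{j+1}q_{j+1}^T)Pf_{j+1}$. In this formula $Pf_{j+1}$ may be replaced by $Pf_j$, since they differ by a multiple of $q_{j+1}$. ∎

### 2.2. The question of equivalence

Setting every $z_j$ to zero in (2.3) gives ORTHOMIN($m-1$), that is, GCR truncated to $m-1$ previous directions [7]. It also satisfies (2.2).

**Proposition 2.2.** *Let $m\ge2$ and $A\in\mathcal A(\epsilon)$.*

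*(a) If line 1 of Algorithm 1 is replaced by $u=x_j-\bar x_{j-1}$, $q=f_j-r_{j-1}$, then the $r_j$ are the residuals of ORTHOMIN($m-1$), for every $\beta>0$.*

*(b) In the unmodified algorithm, suppose that $r_m\ne0$ and $z_m\ne0$. Then $r_{m+1}$ is a nonconstant affine function of $\beta$.*

*Proof.* (a) The vector that is orthonormalized is now $f_{j+1}-r_j=-\beta Ar_j$. So $q_{j+1}$ is parallel to $PAr_j$, and $r_{j+1}=(I-q_{j+1}q_{j+1}^T)r_j$.

(b) Since $z_j=0$ for $j<m$, the vectors $r_m$, $z_m$ and $d_m$ do not depend on $\beta$. The coefficient of $\beta$ in $r_{m+1}$ is $-(I-q_{m+1}q_{m+1}^T)z_m$. It is nonzero because $z_m\perp r_m$, whereas $(d_m,r_m)>0$. ∎

The hypotheses of (b) can be met for every $m\ge3$. Take an unreduced positive definite tridiagonal matrix of order $m+1$, add a small nonzero entry in position $(1,m+1)$, and let $Ar_0$ be the first coordinate vector.

Replacing $A$ by $cA$, with $r_0$ fixed, has the same effect on the residuals in (2.3) as replacing $\beta$ by $c\beta$. The residuals of ORTHOMIN, ORTHODIR and DQGMRES do not change under this scaling. Hence, for any fixed $\beta>0$ and $m\ge3$, the $\bar x_j$ are not in general the iterates of any of these methods, whatever its truncation length. This answers the question in [18].

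The device in (a), taking differences from the optimized iterate, is in the spirit of CROP [21] and nlTGCR [11].

## 3. Perturbed short-term recurrences

This section applies both to (2.3) and to ORTHOMIN($m-1$), with $A\in\mathcal A(\epsilon)$. Define
$$h_j=z_j+\sum_{i=j-m+2}^{j-1}(Ar_j,q_i)q_i,\qquad
\alpha_j=\frac{(r_j-\beta z_j,d_j)}{\|d_j\|^2},\qquad \nu_j=\frac{\gamma_j}{\gamma_{j-1}} .$$
Then $\|z_j\|\le\|h_j\|$ and
$$Ar_j=d_j+(Ar_j,q_j)q_j+h_j,\qquad r_{j+1}=r_j-\alpha_jd_j-\beta z_j .\tag{3.1}$$
So $h_j$ measures the departure from the conjugate residual recurrence.

Fix $\sigma\in[0,1]$ and $\eta>0$, and put $\chi_j=\eta\|r_j\|^{-\sigma}$. We call step $j$ *regular* if $r_j\neq0$ and
$$\epsilon\|r_j\|+\|h_j\|\le\chi_j\|r_j\|,\qquad \chi_j\le\chi_* .\tag{3.2}$$
Here $\chi_*>0$ is a small constant depending on $\mu$, $L$ and $\beta$. Step $-1$ counts as regular, with $d_{-1}=0$ and $\nu_0=0$.

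Constants written $C$ or $O(\cdot)$ may depend on $\mu,L,m,\beta,\sigma$ and on a range $l$ when one is specified. They do not depend on the dimension, the step, $\epsilon$ or $\eta$.

### 3.1. Regular steps

**Lemma 3.1.** *If step $j$ is regular, then*
$$\mu\|r_j\|\le\|d_j\|\le2L\|r_j\|,\qquad C^{-1}\le\alpha_j\le C,\qquad
\|r_{j+1}\|\le\Big(1-\frac1{16\kappa^2}\Big)\|r_j\| .\tag{3.3}$$
*If step $j-1$ is also regular, then*
$$Hr_j=d_j-\nu_jd_{j-1}+O(\chi_j\|r_j\|).\tag{3.4}$$

*Proof.* The bounds on $d_j$ follow from $(d_j,r_j)=\gamma_j$ and
$$\|d_j\|\le\|Hr_j\|+\chi_j\|r_j\|.\tag{3.5}$$
Next, $\alpha_j\|d_j\|^2=(1+O(\chi_j))\gamma_j$, which bounds $\alpha_j$. By (2.3),
$$\|r_{j+1}\|\le\Big(\sqrt{1-1/(4\kappa^2)}+\beta\chi_j\Big)\|r_j\|.$$
This gives (3.3) for small $\chi_*$.

Equation (3.4) is clear for $j=0$. Let $j\ge1$. By (2.2) and (3.1), $(r_j,Ar_{j-1})=(r_j,h_{j-1})$. Therefore
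$$\alpha_{j-1}(r_j,Ad_{j-1})=(r_j,Ar_{j-1}-Ar_j-\beta Az_{j-1})=-\gamma_j+O(\chi_{j-1}\|r_{j-1}\|\|r_j\|).$$
Replacing $A$ by $A^T$ on the left adds an error of the same order. Division by $\alpha_{j-1}\|d_{j-1}\|^2$ then gives
$$(Ar_j,q_j)q_j=-\nu_jd_{j-1}+O(\chi_{j-1}\|r_j\|).$$
Insert this in (3.1) and use $\chi_{j-1}\le\chi_j$. ∎

Along consecutive regular steps, $\chi_j$ is nondecreasing, $\chi_j\|r_j\|$ is nonincreasing, and $\nu_j\le\kappa$. If steps $i-1$, $i$ and $i+1$ are regular, then (3.1) and (3.4) give
$$\alpha_iHd_i=(1+\nu_{i+1})d_i-\nu_id_{i-1}-d_{i+1}+O(\chi_i\|r_i\|).\tag{3.6}$$

### 3.2. Orthogonality outside the window

We next follow the loss of orthogonality by a recurrence of the kind introduced by Paige [15]. Put
$$X_{ik}=\frac{(d_i,r_k)}{\gamma_i},\qquad Y_i^l=\frac{X_{i,i+l}}{\alpha_{i+1}\cdots\alpha_{i+l-1}},\qquad X_{-1,k}=Y_{-1}^l=0 .$$
By (2.2), $Y_i^l=0$ for $1\le l\le m$.

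**Lemma 3.2.** *(a) If $l\ge3$ and steps $i-1,\dots,i+l-1$ are regular, then*
$$|Y_i^l-Y_{i-1}^l|\le C\big(\chi_i+|Y_i^{l-1}|+|Y_i^{l-2}|+\nu_{i+1}|Y_{i+1}^{l-2}|\big).\tag{3.7}$$

*(b) If $\sigma>0$ and steps $0,\dots,j-1$ are regular, then for every fixed $l$,*
$$|(H^pd_i,r_k)|\le C\chi_i\gamma_i\qquad\text{whenever } 0\le p<k-i\le l,\quad k\le j .\tag{3.8}$$

*Proof.* (a) Let $k=i+l-1$. Equation (3.6) gives
$$\frac{(Hd_i,r_k)}{\gamma_i}=\frac{(1+\nu_{i+1})X_{ik}-X_{i-1,k}-\nu_{i+1}X_{i+1,k}}{\alpha_i}+O(\chi_i).$$
Equations (3.4) and (3.1) give
$$\frac{(d_i,Hr_k)}{\gamma_i}=\frac{X_{ik}-X_{i,k+1}}{\alpha_k}-\nu_k\frac{X_{i,k-1}-X_{ik}}{\alpha_{k-1}}+O(\chi_i).$$
The left sides are equal. Moreover,
$$\frac{X_{i,k+1}}{\alpha_k}-\frac{X_{i-1,k}}{\alpha_i}=\alpha_{i+1}\cdots\alpha_{k-1}\,(Y_i^l-Y_{i-1}^l).$$
All remaining terms are bounded by the right side of (3.7).

(b) By (3.3), $\sum_{s\le i}\chi_s\le C\chi_i$. Also $\nu_{i+1}\chi_{i+1}\le C\chi_i$. Summing (3.7) over $i$ and using induction on $l$ gives $|Y_i^l|\le C\chi_i$. This is (3.8) for $p=0$. For $p\ge1$, multiply (3.6) by $H^{p-1}$, take the inner product with $r_k$, and apply the case $p-1$ with range $l+1$. ∎

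The next identity shows that old departures from the short recurrence affect new ones only through lost orthogonality.

**Lemma 3.3.** *Let $\max\{1,j-m+2\}\le i\le j-1$, and let step $i-1$ be regular. Then*
$$|(Ar_j,q_i)|\le2\epsilon\|r_j\|+\frac{C}{\|r_{i-1}\|}\,\big|(r_j,\ h_{i-1}-h_i-\beta Az_{i-1})\big| .\tag{3.9}$$
*The vectors $h_{i-1}$, $h_i$ and $z_{i-1}$ involve only those $q_s$ with $j-2m+2\le s\le j-2$.*

*Proof.* By (3.1), $\alpha_{i-1}Ad_{i-1}=Ar_{i-1}-Ar_i-\beta Az_{i-1}$. This differs from $h_{i-1}-h_i-\beta Az_{i-1}$ by a combination of $q_{i-1}$, $q_i$ and $q_{i+1}$, all of which are orthogonal to $r_j$. Now use (3.3) and $\|A-A^T\|\le2\epsilon$. The last assertion follows from the definitions. ∎

### 3.3. A nearly conserved quantity

Put $g_j=d_j/\gamma_j$ and define
$$E_j=(H^{-1}g_j,g_j),\qquad \mathcal I_j=\|r_j\|^2E_j-(H^{-1}r_j,g_j),\qquad \omega_j=\big(\mu\|r_j\|^2E_j\big)^{1/2},$$
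with $E_{-1}=\mathcal I_{-1}=0$. The form of $\mathcal I_j$ was suggested by the integrals of the discrete Neumann system of Moser and Veselov [14]. The Cauchy–Schwarz inequality in the $H^{-1}$ inner product gives
$$|\mu\mathcal I_j-\omega_j^2|\le\omega_j .\tag{3.10}$$

**Lemma 3.4.** *If steps $j-1$ and $j$ are regular, then*
$$\mathcal I_j=\mathcal I_{j-1}+O(\chi_j),\qquad E_j=E_{j-1}+\frac{1+O(\chi_j)}{\gamma_j}.$$

*Proof.* Let $F(r,g)=\|r\|^2(H^{-1}g,g)-(H^{-1}r,g)$. Direct expansion gives two identities.

- If $(r,g)=1$, then $F(r-g/\|g\|^2,g)=F(r,g)$.
- If $(r,g)=0$ and $g'=g+Hr/(Hr,r)$, then $(H^{-1}g',g')=(H^{-1}g,g)+1/(Hr,r)$, and hence $F(r,g')=F(r,g)$.

We have $(r_{j-1},g_{j-1})=1$ and $(r_j,g_{j-1})=0$. By (2.3) and (3.4),
$$r_j=r_{j-1}-\frac{g_{j-1}}{\|g_{j-1}\|^2}+O(\chi_{j-1}\|r_{j-1}\|),\qquad
g_j=g_{j-1}+\frac{Hr_j}{\gamma_j}+O\Big(\frac{\chi_j}{\|r_j\|}\Big).$$
Since $\|g_i\|\|r_i\|\le C$ at regular steps, applying the two identities in turn proves the lemma. For $j=0$, use only the second identity, with $g=0$. ∎

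We will see that a small value of $\mathcal I_j$ forces fast convergence and a large value forces slow convergence.

## 4. Acceleration down to the level of the asymmetry

Write $R_j=\min_{i\le j}\|r_i\|/\|r_0\|$, with $R_j=0$ after exact termination.

**Theorem 4.1.** *The following bounds hold for all $\epsilon>0$, $A\in\mathcal A(\epsilon)$, $r_0\ne0$ and $j\ge0$.*

*(a) For AATGS($m$) with $m\ge3$ and $\beta>0$,*
$$R_j\le\max\big\{2^{-\lfloor j/\lceil3\sqrt\kappa\rceil\rfloor},\ K\epsilon/L\big\}.$$
*Here $K$ is bounded by a polynomial in $\kappa$ and $\beta L$ that depends only on $m$.*

*(b) For the same method and any $\rho\in(\rho_\kappa,1)$, we have $R_j\le K\max\{\rho^j,\epsilon\}$, with $K=K(\mu,L,m,\beta,\rho)$.*

*(c) For ORTHOMIN($m-1$) with $m\ge2$, any $\rho\in(\rho_\kappa,1)$ and any $a\ge1$, we have $R_j\le K\max\{\rho^j,\epsilon^a\}$, with $K=K(\mu,L,m,\rho,a)$.*

Part (c) is included for comparison with Section 5.

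*Proof.* Scale so that $L=1$ and $\|r_0\|=1$. Take $\sigma=1$ for AATGS and $\sigma=1/a$ for ORTHOMIN, and put $\eta=3m\epsilon$. Let $J\le\infty$ be the first index with $\|r_J\|^\sigma\le K\epsilon$. Then $\chi_j\le3m/K$ for $j<J$. We choose $K$ large in the course of the proof, and no constant $C$ depends on it.

*Step 1: all steps before $J$ are regular.* Put
$$\Theta_{ji}=\epsilon\|r_j\|^{1-\sigma/2}\|r_{i-1}\|^{-\sigma/2}.$$
We show by induction on $j<J$ that step $j$ is regular and that
$$|(Ar_j,q_i)|\le3\Theta_{ji}\qquad\text{for }\max\{1,j-m+2\}\le i\le j-1 .\tag{4.1}$$
Assume both statements at all earlier steps. The residual norms then decrease up to index $j$, so
$$\epsilon\|r_j\|\le\Theta_{ji}\le\epsilon\|r_j\|^{1-\sigma}.$$
For (4.1), it suffices to bound the last term of (3.9) by $\Theta_{ji}$.

For AATGS, the vectors $h_{i-1}$, $h_i$ and $z_{i-1}$ have norm $O(\epsilon)$. For each $q_s$ that they involve, (3.8) with $p=0,1$ gives $|(r_j,q_s)|+|(r_j,Aq_s)|\le C\epsilon$. The last term of (3.9) is therefore at most
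$$\frac{C\epsilon^2}{\|r_{i-1}\|}\le\frac CK\,\frac{\epsilon\|r_j\|}{\|r_{i-1}\|}\le\frac CK\,\Theta_{ji}.$$

For ORTHOMIN, $z_{i-1}=0$. By (4.1), the coefficient of $q_s$ in $h_{i-1}$ or $h_i$ is at most $3\epsilon\|r_{i-1}\|^{1-\sigma/2}\|r_{s-1}\|^{-\sigma/2}$ in modulus. With $x=\|r_j\|/\|r_{s-1}\|$, (3.8) gives
$$|(r_j,q_s)|\le\|r_j\|\min\{1,C/(Kx)\}.$$
So the contribution of $q_s$ to (3.9) is at most
$$C\,\Theta_{ji}\,x^{\sigma/2}\min\{1,C/(Kx)\}\le CK^{-\sigma/2}\,\Theta_{ji}.$$

In both cases (4.1) follows for large $K$. For AATGS, (4.1) at step $j-1$ also gives $\|z_j\|\le3\epsilon$, because $m\ge3$. In both cases, then, $\|h_j\|\le3(m-1)\epsilon\|r_j\|^{1-\sigma}$, and step $j$ is regular.

*Step 2: proof of (a).* Let $j<J$. Lemma 3.4 gives $|\mathcal I_j|\le C\chi_j\le C/K$, so $\omega_j^2\le1+C/K$ by (3.10). The same lemma gives
$$\sum_{i\le j}\gamma_i^{-1}\le(1+C/K)E_j.$$
From (2.3), (3.5) and $\|Hr_i\|^2\le\gamma_i$, we also obtain
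$$\gamma_i\le(1+C/K)\big(\|r_i\|^2-\|r_{i+1}\|^2\big).$$
We now use a Cauchy–Schwarz argument familiar from conjugate gradients (cf. [4]). For $N\le j$ and large $K$,
$$N^2\le\sum_{i=j-N}^{j-1}\gamma_i\sum_{i=j-N}^{j-1}\gamma_i^{-1}\le\Big(1+\frac CK\Big)\|r_{j-N}\|^2E_j\le\frac94\,\kappa\,\frac{\|r_{j-N}\|^2}{\|r_j\|^2}.$$
Thus the residual is halved in every $\lceil3\sqrt\kappa\rceil$ steps before $J$.

For AATGS, only ranges $l\le2m$ have been used so far. Each constant, including $1/\chi_*$, is bounded by an expression formed from absolute constants, $\kappa$ and $\beta$ by a number of additions and multiplications that depends only on $m$. The geometric sums contribute factors of at most $16\kappa^2$. This gives the polynomial bound on $K$.

*Step 3: proof of (b) and (c).* Fix $N$ with $2\rho_\kappa^N\le\rho^N/2$. Let $\phi$ be the Chebyshev polynomial of degree $N$ for $[\mu,L]$, normalized by $\phi(0)=1$. Then $\|\phi(H)\|\le\rho^N/2$. For $k=i+N\le J$, write
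$$\|r_k\|^2=(r_k,\phi(H)r_i)+(r_k,r_i-\phi(H)r_i)-\sum_{s=i}^{k-1}(r_k,\alpha_sd_s+\beta z_s).$$
The vector $r_i-\phi(H)r_i$ is a polynomial of degree $N-1$ in $H$ applied to $Hr_i$. By (3.4) and (3.8), all terms after the first are $O(\chi_i\gamma_i)$. The ratio $y=\|r_k\|/\|r_i\|$ therefore satisfies
$$y^2\le\tfrac12\rho^Ny+C/K.$$
For large $K$ this forces $y\le\rho^N$. Hence $\|r_j\|\le\rho^{j-N}$ for $j\le J$, while $\|r_J\|\le(K\epsilon)^{1/\sigma}$. Enlarging $K$ gives (b) and (c). ∎

The difference between the two methods arose in the bound on $z_j$. This term is computed from $r_{j-1}$, so it need not be small compared with $r_j$. The next section shows that the difference is real.

## 5. Loss of acceleration below that level

Throughout this section,
$$m\ge3,\qquad \beta>0,\qquad M=2m+1,\qquad \kappa\ge100M^2,\qquad \Lambda=\frac{\kappa}{4M^2}\ge25 .$$
Constants depend only on $\mu$, $L$, $m$ and $\beta$.

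We first construct a slow solution of (2.3) for a symmetric matrix. A standard start on that matrix cannot reach it. We then show that an arbitrarily small asymmetry can bring the algorithm close to this solution, and that slow convergence persists afterwards.

### 5.1. A slow orbit for a symmetric matrix

Conjugate gradients can converge only linearly when started with a wrong direction [5, 16]. We need an example that is slow and respects a long window. It is built from Poisson moments, which are used for a different purpose in [13].

Put $n=m+1$, $t=4M/\kappa$ and $\varrho=\sqrt{1-t}$. On $(0,\pi)$, the probability measure
$$\frac{t\,d\theta}{\pi\,|1-\varrho e^{i\theta}|^2}$$
has cosine moments $\varrho^l$. Its $n$-point Gauss rule in the variable $\cos\theta$ has distinct nodes $\theta_k\in(0,\pi)$ and weights $w_k>0$. The rule is exact up to degree $2n-1=M$.

Let $U$ be the direct sum of the plane rotations through the angles $\theta_k$, acting on $\mathcal S=\mathbb R^{2n}$. Let $\hat r_0$ have length $\sqrt{w_k}$ in the $k$th plane. Then $(U^l\hat r_0,\hat r_0)=\varrho^{|l|}$ for $|l|\le M$. For $s>0$ define
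$$H_*=s(I-\varrho U)(I-\varrho U^T),\qquad \hat r_j=\varrho^jU^j\hat r_0,\qquad \hat d_j=s(\hat r_j-\hat r_{j+1}).$$
These definitions and the moment identities give
$$H_*\hat r_j=\hat d_j-\varrho^2\hat d_{j-1},\qquad (\hat d_j,\hat r_{j+l})=0\quad(1\le l\le M).\tag{5.1}$$
In particular, $\hat d_j\perp\hat d_{j+l}$ for $1\le l<M$. Hence these vectors satisfy (2.3) for $A=H_*$, with $z_j=h_j=0$.

Since $(H_*\hat r_j,\hat r_j)=st\varrho^{2j}$ and $(H_*^{-1}\hat d_j,\hat d_j)=s\varrho^{2j}$, the quantity $\omega_j$ has a constant value $\hat\omega$ along this orbit, with
$$\hat\omega^2=\frac{\mu}{st^2}.\tag{5.2}$$

**Lemma 5.1.** *The scale $s$ can be chosen so that the following hold.*

*(a) The spectrum of $H_*$ lies in $(\mu,L)$, $\operatorname{tr}H_*^{-1}<2/\mu$, and $\hat\omega\ge0.99\sqrt\Lambda$.*

*(b) There are nonzero orthogonal vectors $r_*,z_*\in\mathcal S$ and a scalar $\zeta\ne0$ such that*
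$$H_*r_*-z_*=\zeta\hat d_0,\qquad r_*-\beta z_*\in\hat r_1+\mathbb R\,\hat d_0 .\tag{5.3}$$
*The Krylov space generated by $H_*$ and $z_*$ has dimension $m+1$.*

*Proof.* The matrix $H_*$ has $n$ distinct double eigenvalues
$$\lambda_k=2s\varrho(x_*-\cos\theta_k),\qquad x_*=\tfrac12(\varrho+\varrho^{-1}).$$
The numbers $\cos\theta_k$ are the zeros of $p=T_n-\varrho T_{n-1}$, where $T_n$ is the Chebyshev polynomial. Indeed, for $0\le l\le n-1$, the integral of $p(\cos\theta)\cos l\theta$ is
$$\tfrac12(\varrho^{n+l}+\varrho^{n-l})-\tfrac\varrho2(\varrho^{n-1+l}+\varrho^{n-1-l})=0 .$$
Using $T_n(x_*)=(\varrho^{-n}+\varrho^n)/2$ and $T_n'(x_*)=n(\varrho^{-n}-\varrho^n)/(\varrho^{-1}-\varrho)$, we find
$$\sum_{k=1}^n\frac s{\lambda_k}=\frac{p'(x_*)}{2\varrho\,p(x_*)}=\frac{n+\varrho^2+\dots+\varrho^{2n-2}}{t}<\frac Mt .$$
At $s=L/4$ this gives $\sum_k1/\lambda_k<1/\mu$. At the same value, $\lambda_k<4s=L$, and $\hat\omega^2=\Lambda$ by (5.2). So (a) holds for all $s$ near $L/4$.

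Put $G=I-\beta H_*$. The function $s^{-2}(G^{-1}\hat d_0,\hat d_0)$ is rational in $s$ and nonzero at $s=0$. We can therefore choose $s$ near $L/4$ so that $G$ is invertible and this function does not vanish. Then there is a scalar $\xi$ for which
$$r_*=G^{-1}(\hat r_1+\xi\hat d_0)$$
is not orthogonal to $\hat d_0$. Put
$$\zeta=\frac{(H_*r_*,r_*)}{(\hat d_0,r_*)},\qquad z_*=H_*r_*-\zeta\hat d_0 .$$
Then $z_*\perp r_*$ and (5.3) holds.

In the $k$th plane, the components of $\hat r_1$ and $\hat d_0$ are linearly independent. The coefficient of the former in $z_*$ is $\lambda_k/(1-\beta\lambda_k)\ne0$. So $z_*$ has a nonzero component in each of the $m+1$ eigenspaces. ∎

### 5.2. Entering the slow orbit

Apply the Lanczos process to $H_*$ and $z_*$, and number the resulting orthonormal vectors backwards as
$$v_{m+1}=z_*/\|z_*\|,\ v_m,\ \dots,\ v_1.$$
Enlarge $\mathcal S$ by new orthonormal vectors $v_{m+2},\dots,v_{2m}$. On their span, let $D$ be the symmetric tridiagonal matrix with diagonal entries $L/2$ and off-diagonal entries $L/8$. The whole space has dimension $3m+1$.

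For $0<\epsilon\le\delta$, define
$$H_\delta=(H_*\oplus D)+\delta\,(v_{m+1}v_{m+2}^T+v_{m+2}v_{m+1}^T),$$
$$y=\frac2Lz_*-r_*,\qquad \vartheta=\frac{\epsilon}{L\|y\|},\qquad A=(I+\vartheta\,yv_{2m}^T)H_\delta,\qquad r_0=H_\delta^{-1}v_1 .\tag{5.4}$$
For small $\delta$ we have $\|A-H_\delta\|\le\epsilon$, $A\in\mathcal A(\epsilon)$ and $\|r_0\|\le1/\mu$.

**Lemma 5.2.** *Apply AATGS($m$) to (5.4), with $\delta$ sufficiently small. Then $\|r_j\|\ge C^{-1}\epsilon\delta$ for $j\le2m$. Moreover, there is a scalar $\tau$ with $|\tau|\ge C^{-1}\epsilon\delta$ such that, for $1\le j\le4m$,*
$$r_{2m+j}/\tau=\hat r_j+O(\delta),\qquad d_{2m+j}/\tau=\hat d_j+O(\delta),\qquad h_{2m+j}/\tau=O(\delta).$$

*Proof.* The span of $v_1,\dots,v_{2m}$ is invariant under $H_\delta$, and in this basis $H_\delta$ is an unreduced positive definite tridiagonal matrix. Write $r_0=\sum_ic_iv_i$. By Cramer's rule, $|c_{2m}|$ is the modulus of the product of the subdiagonal entries divided by the determinant. So $|c_{2m}|\ge C^{-1}\delta$.

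We claim that, for $j\le2m-1$,
$$q_j=\pm v_j\ \ (j\geq 1),\qquad r_j=\sum_{i>j}c_iv_i,\qquad z_j=0 .$$
Suppose this holds up to some $j\le2m-2$. Tridiagonality and $H_\delta r_0=v_1$ give $H_\delta r_j\in\operatorname{span}\{v_j,v_{j+1}\}$, where $v_0=0$. The coefficient of $v_{j+1}$ is nonzero because $(H_\delta r_j,r_j)>0$. Since $H_\delta r_j\perp v_{2m}$, we have $Ar_j=H_\delta r_j$. The claim for $j+1$ now follows from (2.3) and $m\ge3$.

The perturbation first acts on $r_{2m-1}=c_{2m}v_{2m}$:
$$Ar_{2m-1}=c_{2m}\Big(\frac L2(v_{2m}-\vartheta r_*)+\frac L8v_{2m-1}+\vartheta z_*\Big).$$
This vector is orthogonalized against $v_{m+1},\dots,v_{2m-1}$, all of which are orthogonal to $r_*$. So $q_{2m}$ is parallel to $v_{2m}-\vartheta r_*$. With $\tau=c_{2m}\vartheta$, (2.3) gives
$$r_{2m}=\tau\,\frac{r_*+\vartheta\|r_*\|^2v_{2m}}{1+\vartheta^2\|r_*\|^2},\qquad z_{2m}=\tau z_* .\tag{5.5}$$
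The residual and the lagged term are now of the same order.

The recurrence (2.3) is homogeneous in $(r_j,z_j)$, and it is smooth in all its data wherever $d_j\ne0$. After division by $\tau$, the data at step $2m$ are within $O(\delta)$ of the following limiting data:

- the matrix $H_*\oplus D$;
- the residual $r_*$ and the lagged term $z_*$;
- the retained vectors $v_{m+2},\dots,v_{2m}$.

For the limiting data, $\mathcal S$ is invariant and the retained vectors are orthogonal to it. They therefore contribute nothing to later directions or lagged terms. By (5.3), the next direction is $\zeta\hat d_0$ and the next residual is $\hat r_1$. By (5.1), the run then follows $(\hat r_j,\hat d_j)$ with $h_j=0$. Smooth dependence over $4m+1$ steps completes the proof. ∎

### 5.3. Persistence of slow convergence

**Theorem 5.3.** *Let $m\ge3$, $\beta>0$ and $\kappa\ge100(2m+1)^2$. There is a constant $c=c(\mu,L,m,\beta)>0$ with the following property. For every integer $N\ge1$ and every $0<\epsilon\le cN^{-m}$, there are a matrix $A\in\mathcal A(\epsilon)$ of order $3m+1$ and an initial residual $r_0\neq0$ for which AATGS($m$) satisfies*
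$$\|f_j\|\ge\|r_j\|\ge c\,\epsilon\,e^{-40mN/\kappa}\,\|r_0\|\qquad(0\le j\le N).$$
*The matrix is a rank-one perturbation of a symmetric positive definite matrix.*

*Proof.* Use (5.4) with $\delta=c_1N^{-m}$, where $c_1$ is a small constant. Divide the run by $\tau$ and shift all indices by $2m$. Then $r_j=\hat r_j+O(\delta)$ for $1\le j\le4m$.

We prove by induction, up to $j=N$, that
$$|(Ar_j,q_i)|\le C_0\delta\|r_j\|\qquad(j\ge1,\ \ j-m+2\le i\le j-1),\tag{5.6}$$
$$\|r_j\|\ge\tfrac12\|r_{j-1}\|\qquad(j\ge2).\tag{5.7}$$
By Lemma 5.2, we can fix $C_0\ge3$ so that both hold for $j\le4m$ and all small $\delta$.

Let $4m<j\le N$, and assume both statements at earlier indices. Steps $2,\dots,j-1$ are then regular with $\sigma=0$ and $\eta=2mC_0\delta$.

*The residual decreases slowly.* Lemma 3.4 gives $\mathcal I_i=\mathcal I_2+O(\delta N)$ for $2\le i<j$. Also $\omega_2=\hat\omega+O(\delta)$. Using (3.10) at the indices $i$ and $2$, we obtain
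$$\omega_i^2+\omega_i\ge\hat\omega^2-\hat\omega-C\delta N=(\hat\omega-1)^2+(\hat\omega-1)-C\delta N.$$
Since $\hat\omega-1\ge0.79\sqrt\Lambda$, it follows that $\omega_i^2\ge0.6\Lambda$ when $c_1$ is small.

Let $\psi_i$ be the cosine of the angle between $r_i$ and $d_i$. Then
$$\psi_i^2=\frac{\mu\,(H^{-1}q_{i+1},q_{i+1})}{\omega_i^2}\le\frac1{15},\qquad
\frac{\|r_{i+1}\|}{\|r_i\|}=\sqrt{1-\psi_i^2}+O(\delta).\tag{5.8}$$
Taking $i=j-1$ proves (5.7).

*The recurrence stays short.* By Lemma 5.2 and (5.1), $Y_2^l=O(\delta)$ for $1\le l\le2m$. Recall that $Y_i^l=0$ for $l\le m$. Summing (3.7) from $i=3$ and using induction on $l$ gives
$$|Y_i^l|\le C\delta N^{l-m}\qquad(i\ge2,\quad m<l\le2m,\quad i+l\le j).$$
By (3.3) and (5.7), the norms of $r_{j-2m},\dots,r_j$ are comparable. Together with (3.6), this yields
$$|(r_j,q_k)|+|(r_j,Aq_k)|\le C\delta N^m\|r_j\|\qquad(j-2m+2\le k\le j-2).$$
Lemma 3.3 now gives
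$$|(Ar_j,q_i)|\le(2\epsilon+C\delta^2N^m)\|r_j\|\le3\delta\|r_j\|$$
when $c_1$ is small. This proves (5.6) and closes the induction.

*The rate.* For small $\delta$, Lemma 5.1(a) and $D\succeq\frac L4I$ give $\mu\operatorname{tr}H^{-1}\le2.01$. Any $m$ consecutive vectors $q_i$ are orthonormal. By (5.8), the sum of $\psi_i^2$ over $m$ consecutive steps is therefore at most
$$\frac{2.01}{0.6\Lambda}=\frac{13.4\,M^2}{\kappa}\le\frac{73\,m^2}\kappa ,$$
where we used $M\le7m/3$. For $\psi^2\le1/15$ we have $-\frac12\log(1-\psi^2)\le0.52\,\psi^2$. Since $\delta N\le c_1$, (5.8) gives
$$\|r_j\|\ge C^{-1}e^{-38mj/\kappa}\qquad(1\le j\le N).$$

Undo the scaling and the shift. With Lemma 5.2, every residual up to index $N$ has norm at least $C^{-1}\epsilon N^{-m}e^{-38mN/\kappa}\|r_0\|$. Finally, $N^{-m}e^{2mN/\kappa}$ is bounded below for $N\ge1$. Choosing $c\le c_1$ small enough proves the theorem. ∎

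GMRES solves each of these systems in at most $3m+1$ steps.

### 5.4. Iteration counts

Let $\mathcal N(\epsilon,a)$ be the supremum, over $A\in\mathcal A(\epsilon)$ and $r_0\ne0$, of the first index $j$ with $\|r_j\|\le\epsilon^a\|r_0\|$. Put $\Gamma=1/\log(1/\rho_\kappa)$, so that $\Gamma\sim\sqrt\kappa/2$ for large $\kappa$. In the following limits, $\epsilon\to0$ and all other parameters are fixed.

**Corollary 5.4.** *Let $m\ge3$ and $\beta>0$.*

*(a) For AATGS($m$) and $0<a<1$,*
$$\lim\frac{\mathcal N(\epsilon,a)}{\log(1/\epsilon)}=a\Gamma .$$
*For the modified algorithm of Proposition 2.2(a), the same limit holds for every $a>0$.*

*(b) For AATGS($m$), $a>1$ and $\kappa\ge100(2m+1)^2$,*
$$\liminf\frac{\mathcal N(\epsilon,a)}{\log(1/\epsilon)}\ge(a-1)\frac{\kappa}{40m}.$$
*If $\beta=1/L$, the corresponding upper limit is at most $\Gamma+(a-1)\kappa$.*

*Proof.* The upper bounds in (a) follow from Theorem 4.1(b) and (c) by letting $\rho\downarrow\rho_\kappa$. For the lower bounds we use the sharpness of the Chebyshev estimate [9]. For each $j$ there are a symmetric matrix with spectrum in $[\mu,L]$ and a vector $r_0$ for which the least relative residual over the $j$th Krylov space is
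$$1/T_j\Big(\frac{\kappa+1}{\kappa-1}\Big)\ge\rho_\kappa^j.$$

For (b), fix $a'\in(1,a)$ and apply Theorem 5.3 with
$$N=\Big\lfloor(a'-1)\frac\kappa{40m}\log\frac1\epsilon\Big\rfloor.$$
For small $\epsilon$ its hypothesis holds, and $R_N\ge c\epsilon^{a'}>\epsilon^a$. Now let $a'\uparrow a$.

For the last assertion, use Theorem 4.1(b) to reach the level $K\epsilon$. After that, (2.1) gives $\|r_{j+1}\|\le(1-1/\kappa+\epsilon/L)\|r_j\|$. ∎

## 6. Conclusion

On linear systems with positive definite symmetric part, unrestarted AATGS($m$) with $m\ge3$ exploits an asymmetry of size $\epsilon$ down to a relative residual of order $\epsilon$. For a fixed window and large $\kappa$, this is the limit in the worst case: as $\epsilon\to0$, a tolerance $\epsilon^a$ with $a>1$ costs at least of order $\kappa$ steps per additional digit. The mechanism is visible in (5.5). A sharp drop in the residual makes the lagged term significant for one step. That step changes a quantity that the following steps nearly conserve.

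The lower bound concerns a finite horizon. Its example depends on $\epsilon$ and $N$, and we have not estimated how its constant depends on $\kappa$. It does not say how often the effect occurs in applications.

The analysis gives two remedies. One is the change to line 1 in Proposition 2.2(a), which needs no extra function evaluation. The other is to restart from $\bar x_j$ with an empty window as soon as the residual has been halved. By Theorem 4.1(a), each such cycle takes at most $\lceil3\sqrt\kappa\rceil$ steps when $K\epsilon\le L/2$. The restart proposed in [18] keeps the latest difference and is not covered by this argument. Its analysis, and the extension to nonlinear problems, are not addressed here.
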